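\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\begin{center}
{\Large\bf A Short Convergence Proof for $l_1$-$l_2$ Regularization\\[2mm] of Split Feasibility Problems}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Sparse solutions of a split feasibility problem can be sought by adding the difference of the $l_1$ and $l_2$ norms to the squared residual. Moudafi and Gibali applied the DC (difference of convex) algorithm to this model. Their main result states that the objective is coercive, that the iterates are bounded, and that nonzero limit points are stationary if the iterates are asymptotically regular. They derive asymptotic regularity for three types of target sets. We give a short analysis based on one chain of inequalities. Stationarity needs no asymptotic regularity, and the three types of sets are handled together, because a polynomial that is constant on an interval is constant. The claims of coercivity and boundedness are false without a further hypothesis. We give counterexamples, and a necessary and sufficient condition for coercivity.
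\end{abstract}

\section{Introduction and Preliminaries}

In compressive sensing one looks for a sparse vector $x\in\R^n$ that explains the data $b\approx Ax$, where $A$ is an $m\times n$ matrix. The Lasso \cite{Tib} promotes sparsity through the $l_1$ norm. For coherent matrices, Yin, Lou, He and Xin \cite{YLHX} advocated the nonconvex penalty
\[
r(x)=\|x\|_1-\|x\|_2 ,
\]
and minimized the resulting objective by the DC algorithm (DCA) of Pham Dinh and Le Thi \cite{PL}.

Replacing $b$ by a set $Q$ of acceptable measurements leads to the $Q$-Lasso \cite{AASX}. With an additional constraint on $x$, one arrives at the split feasibility problem \cite{CE}: find $x\in C$ with $Ax\in Q$. Throughout, $C\subseteq\R^n$ and $Q\subseteq\R^m$ are nonempty, closed and convex, $P_Q$ is the projection onto $Q$, and $d(w)=\|w-P_Q(w)\|_2$. Moudafi and Gibali \cite{MG} studied, for $\gamma>0$, the problem
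\begin{equation}\label{eq:problem}
\min_{x\in\R^n}\ \Gamma(x):=\tfrac12 d(Ax)^2+\gamma\, r(x)+i_C(x),
\end{equation}
where $i_C$ is $0$ on $C$ and $+\infty$ elsewhere. Their main result \cite[Proposition 2.1]{MG} makes three assertions:
\begin{enumerate}
\item[(i)] $\Gamma$ is coercive;
\item[(ii)] the DCA iterates $(x_k)$ are bounded;
\item[(iii)] if $(x_k)$ is \emph{asymptotically regular}, meaning that $\|x_{k+1}-x_k\|_2\to0$, then its nonzero limit points are stationary.
\end{enumerate}
Its companion \cite[Proposition 2.2]{MG} asserts asymptotic regularity when $Q$ is a singleton, when $Q$ is a cone, and when $P_Q$ is homogeneous with respect to $Q$.

Assertions (i) and (ii) and the companion result cannot be proved as printed, since each has counterexamples. We prove (i) for exactly those data for which it is true, and (ii) whenever (i) holds. We prove (iii) for all data and without its hypothesis. We prove the companion result under the two assumptions on which its original proof relies, namely that $(x_k)$ is bounded and that $x_0=0\in C$. Neither can simply be deleted, but we also give conditions that allow any starting point.

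Several ingredients are known. Writing the DCA for this penalty as an alternating minimization is due, to our knowledge, to Lou and Yan \cite[Section 1]{LY}. Our proof of (iii) is the majorization argument of Razaviyayn, Hong and Luo \cite[Theorem 1]{RHL}, slightly adjusted because their continuity assumption fails at the origin; we claim no novelty for it. Coercivity for $C=\R^n$, $Q=\{b\}$ and $A$ without zero columns is \cite[Lemma 3.1]{YLHX}. The normalization argument that we use for (i) is standard, and appears for the unregularized problem in \cite[Lemma 1]{CPTZ}.

The main simplification concerns asymptotic regularity. General results obtain it from strong convexity \cite{PL,GT} or from a proximal term \cite{WCP}, and \eqref{eq:problem} offers neither. One can also take limits of consecutive iterates, as in \cite[Theorem 2(b)]{RHL}, but the argument there needs unique subproblem solutions. The only proof we know for the present iteration is that of \cite[Proposition 3.1]{YLHX}, extended in \cite{MG}. It expands $\Gamma(x_k)-\Gamma(x_{k+1})$ by means of the optimality conditions, writes $x_{k+1}=c_kx_k+\varepsilon_k$, and shows that $\varepsilon_k\to0$ and $c_k\to1$, treating the types of $Q$ separately. We keep its idea that consecutive iterates align; a similar effect underlies \cite[Theorem 4]{JNRS}. The computations are replaced by one observation: if the steps do not vanish, then $\Gamma$ is constant on a segment of a ray from the origin. Along such a ray, $\Gamma$ is given by a polynomial.

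Section \ref{sec:comp} contains the proofs, which use only textbook convex analysis. The counterexamples are in Section \ref{sec:ex}.

\section{Computational approaches}\label{sec:comp}

\subsection{DCA}

We begin by recalling some notions. The \emph{recession cone} of a nonempty closed convex set $S$ is
\[
S^\infty=\{e:\ z+te\in S\ \text{ for all } z\in S,\ t\ge0\}.
\]
It is also the set of limits of sequences $t_jz_j$ with $z_j\in S$ and $t_j\downarrow0$ \cite[Theorem 8.2]{Roc}. We write $N_C=\partial i_C$ for the normal cone, and $E$ for the set of the $2n$ signed coordinate vectors of $\R^n$. Since $\|x\|_1^2-\|x\|_2^2=2\sum_{i<j}|x_ix_j|$, we have $r\ge0$, and the unit vectors at which $r$ vanishes are exactly those of $E$.

For $\|y\|_2\le1$, put
\[
\Phi(z,y)=\tfrac12d(Az)^2+\gamma\big(\|z\|_1-\langle y,z\rangle\big)+i_C(z).
\]
This function is convex in $z$, and jointly continuous when $z$ is restricted to $C$. For $z\in C$, the Cauchy--Schwarz inequality gives
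\begin{equation}\label{eq:CS}
\Gamma(z)\le\Phi(z,y),\quad\text{with equality if and only if } z=\|z\|_2\,y .
\end{equation}
The iteration of \cite{MG} starts from a point $x_0\in\R^n$ and reads
\begin{equation}\label{eq:DCA}
y_k=\begin{cases}x_k/\|x_k\|_2&\text{if }x_k\ne0,\\ 0&\text{if }x_k=0,\end{cases}
\qquad\quad x_{k+1}\in\argmin_{z\in\R^n}\Phi(z,y_k).
\end{equation}
A \emph{DCA sequence} is any sequence satisfying \eqref{eq:DCA}, however the minimizers are chosen. A point $x\neq0$ is \emph{stationary} if
\begin{equation}\label{eq:stat}
0\in A^t(I-P_Q)Ax+\gamma\Big(\partial\|x\|_1-\frac{x}{\|x\|_2}\Big)+N_C(x).
\end{equation}
The gradient of $\frac12d^2$ is $I-P_Q$, and all terms of $\Phi(\cdot,y)$ except $i_C$ are finite. By the sum rule for subdifferentials \cite[Theorem 23.8]{Roc}, \eqref{eq:stat} therefore says precisely that $x$ minimizes $\Phi(\cdot,x/\|x\|_2)$.

We can now state the main result.

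\begin{proposition}\label{prop:main}
Let $(x_k)$ be a DCA sequence.
\begin{enumerate}
\item[(i)] $\Gamma$ is coercive, that is, its level sets are bounded, if and only if
\begin{equation}\label{eq:H}
\text{no } e\in E \text{ satisfies both } e\in C^\infty \text{ and } Ae\in Q^\infty. \tag{H}
\end{equation}
\item[(ii)] The values $\Gamma(x_k)$ are nonincreasing and have a finite limit $\ell\ge0$. Under \eqref{eq:H}, the sequence $(x_k)$ is bounded.
\item[(iii)] Every nonzero limit point of $(x_k)$ is stationary. Neither \eqref{eq:H} nor asymptotic regularity is needed for this.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Suppose that $\Gamma(z_j)$ is bounded and $t_j=1/\|z_j\|_2\downarrow0$. We may assume that $t_jz_j$ tends to a unit vector $e$, and then $e\in C^\infty$. Both $r(z_j)$ and $Az_j-P_Q(Az_j)$ are bounded. Multiplying them by $t_j$ gives $r(e)=0$ and $t_jP_Q(Az_j)\to Ae$. Hence $e\in E$ and $Ae\in Q^\infty$, so \eqref{eq:H} fails.

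Conversely, let $e$ violate \eqref{eq:H} and fix $z\in C$. For all $t\ge0$ we have $z+te\in C$, $d(Az+tAe)\le d(Az)$ and $r(z+te)\le(\|z\|_1+t)-(t-\|z\|_2)$. Thus $\Gamma$ is bounded on a half-line.

(ii) By \eqref{eq:CS} and \eqref{eq:DCA}, for every $z\in\R^n$,
\begin{equation}\label{eq:chain}
\Gamma(x_{k+1})\le\Phi(x_{k+1},y_k)\le\Phi(z,y_k).
\end{equation}
For $z=x_k$ the right-hand side is $\Gamma(x_k)$. As $0\le\Gamma(x_k)<+\infty$ for $k\ge1$, the values decrease to a finite limit $\ell\geq0$. Boundedness under \eqref{eq:H} follows from (i).

(iii) Let $u$ be a limit point, and take a subsequence along which $(x_k,y_k)\to(u,y)$. By continuity, $u\in C$, $\Gamma(u)=\ell$ and $u=\|u\|_2\,y$. Using \eqref{eq:CS} and passing to the limit in \eqref{eq:chain}, we get
\begin{equation}\label{eq:limit}
\Phi(u,y)=\ell\le\Phi(z,y)\quad\text{for every } z\in\R^n.
\end{equation}
If $u\ne0$, then $y=u/\|u\|_2$, and this is stationarity.
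\end{proof}

Condition \eqref{eq:H} holds if $C$ is bounded. It also holds if $Q$ is bounded and $A$ has no zero column. Under \eqref{eq:H} every subproblem in \eqref{eq:DCA} has a solution, since $\Phi(\cdot,y)\ge\Gamma$.

Although asymptotic regularity is no longer needed for stationarity, it ensures that a stopping test on $\|x_{k+1}-x_k\|_2$ is eventually met. In the next result, alternative (a) is the setting of the proof in \cite{MG}.

\begin{proposition}\label{prop:reg}
Let $(x_k)$ be a bounded DCA sequence, and let $Q$ be of one of the following types:
\begin{enumerate}
\item[i)] $Q=\{b\}$ or, more generally, $Q$ is an affine subspace;
\item[ii)] $Q$ is a closed convex cone;
\item[iii)] $P_{\alpha Q}(w)=\alpha P_Q(w)$ for all $\alpha>0$ and $w\in\R^m$.
\end{enumerate}
Then $(x_k)$ is asymptotically regular under any one of the conditions
\[
\text{\rm(a) } x_0=0\in C;\qquad
\text{\rm(b) } \ell\ne\tfrac12d(0)^2;\qquad
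\text{\rm(c) } Ae\notin Q^\infty \text{ for all } e\in E.
\]
\end{proposition}

\begin{proof}
Suppose that $(x_k)$ is not asymptotically regular. Along a subsequence, $(x_k,x_{k+1},y_k)\to(u,v,y)$ with $u\ne v$. As above, $u=\|u\|_2\,y$ and \eqref{eq:limit} holds. Passing to the limit in $\Phi(x_{k+1},y_k)\le\Gamma(x_k)$ gives $\Phi(v,y)\le\ell=\Gamma(v)$, so $v=\|v\|_2\,y$ by \eqref{eq:CS}. Thus $\|y\|_2=1$, and $u,v$ are two minimizers of the convex function $\Phi(\cdot,y)$ on the ray through $y$. This function equals $\ell$ on the segment between them, which means that
\begin{equation}\label{eq:ray}
\varphi(s):=\tfrac12d(sAy)^2+\gamma s\,r(y)
\end{equation}
equals $\ell$ for all $s$ between the distinct numbers $\|u\|_2$ and $\|v\|_2$.

Now $\varphi$ is a polynomial on $[0,+\infty)$. In case i) the map $I-P_Q$ is affine, and in case ii) we have $d(sAy)=s\,d(Ay)$. Case iii) is contained in case i): since $P_{\alpha Q}(w)=\alpha P_Q(w/\alpha)$ always holds, the hypothesis reads $P_Q(w)=P_Q(w/\alpha)$, and letting $\alpha\to\infty$ gives $Q=\{P_Q(0)\}$. Consequently $\varphi\equiv\ell$ on $[0,+\infty)$.

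At $s=0$ this contradicts (b). It contradicts (c) too, since (c) gives $\varphi(s)\to+\infty$ by Proposition \ref{prop:main}(i) with $C=\R^n$. Under (a), the sequence is not constant, so $x_k=0\ne x_{k+1}$ for some $k$. Then \eqref{eq:CS} and \eqref{eq:chain} give the contradiction
\[
\ell\le\Gamma(x_{k+1})<\Phi(x_{k+1},0)\le\Phi(0,0)=\varphi(0). \qedhere
\]
\end{proof}

Condition (c) implies \eqref{eq:H}. In particular, if $Q=\{b\}$ and $A$ has no zero column, then coercivity, boundedness and asymptotic regularity all hold, for every $C$ and every $x_0$.

\begin{remark}\label{rem:general}
The same argument settles the case of an arbitrary $Q$: \emph{all bounded DCA sequences are asymptotically regular if and only if no half-axis $\{se:s>0\}$, $e\in E$, contains two stationary points.}

Indeed, the first paragraph of the last proof did not use the type of $Q$. It gives an interval $[\alpha,\beta]$, $\alpha<\beta$, on which the nonnegative convex function $\delta(s)=d(sAy)$ has the affine square $2\ell-2\gamma s\,r(y)$. Therefore
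\[
\tfrac12\big(\delta(\alpha)^2+\delta(\beta)^2\big)=\delta\big(\tfrac{\alpha+\beta}2\big)^2\le\tfrac14\big(\delta(\alpha)+\delta(\beta)\big)^2 .
\]
This forces $\delta(\alpha)=\delta(\beta)$, so $r(y)=0$ and $y\in E$. The points $sy$ with $\alpha<s\le\beta$ minimize $\Phi(\cdot,y)$ and are thus stationary. Conversely, two stationary points $u,v$ on the half-axis through $e$ both minimize $\Phi(\cdot,e)$, so $u,v,u,v,\dots$ is a DCA sequence.
\end{remark}

\subsection{Forward-backward and Mine--Fukushima algorithms}

Two further methods are treated in \cite[Propositions 2.4 and 2.5]{MG} by quoting convergence theorems from \cite{LY} and \cite{MF}. We do not reprove those results. Both applications invoke the coercivity of $\Gamma$, so by Proposition \ref{prop:main}(i) they require \eqref{eq:H}. For the forward-backward method, where $C=\R^n$, this is condition (c) above.

\section{Examples}\label{sec:ex}

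The following examples show why the statements of \cite{MG} need additional hypotheses.

\begin{example}[Coercivity and boundedness can fail]
Let $n=m=1$, $A=1$, $C=\R$, $Q=[1,+\infty)$, $\gamma=\frac12$ and $x_0=0$. Then $\Gamma$ vanishes on $Q$ and is not coercive. We have $x_1=\frac12$, and the set of minimizers of $\Phi(\cdot,1)$ is $Q$. Setting $x_k=k$ for $k\ge2$ gives an unbounded DCA sequence.

If instead $Q=[1,2]$, then $\Gamma$ is coercive, but the iterates may alternate between $1$ and $2$. So Proposition \ref{prop:reg} does not extend to balls under (a). The same iterates arise for $Ax=(x,0)$ and the rectangle $Q=[1,2]^2$, although $Ax_k$ then never lies in $Q$.
\end{example}

\begin{example}[No choice of minimizers restores boundedness]
Let $n=2$, $m=1$, $\gamma=1$, $A(s,t)=t$, $Q=\{4\}$, $x_0=0$ and
\[
C=\{(s,t):\ s\ge0,\ 0\le t\le s/(1+s)\}.
\]
For $y=(p,q)$ with $0\le p<1$ and $q\ge0$, the subproblem is to minimize
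\[
\tfrac12(t-4)^2+(1-p)s+(1-q)t
\]
over $C$. This expression is strictly decreasing in $t<1$, so we may restrict to the curve $t=s/(1+s)$. Along it, the derivative in $s$ is $1-p-(3+q-t)/(1+s)^2$, which increases strictly from a negative value towards $1-p$. Hence the minimizer is unique, and it satisfies $s>0$ and $(1+s)^2>2/(1-p)$.

If $x_k=(s_k,t_k)$ lies on the curve and $s_k>0$, then the first coordinate of $y_k$ is $p=(1+(1+s_k)^{-2})^{-1/2}$, so $0<1-p\le\frac12(1+s_k)^{-2}$. By induction,
\[
1+s_{k+1}>2(1+s_k)\qquad(k\ge1).
\]
The unique DCA sequence is therefore neither bounded nor asymptotically regular, although $Q$ is a singleton and $x_0=0\in C$.
\end{example}

\begin{example}[Boundedness alone is not enough in Proposition \ref{prop:reg}]
Let $n=m=1$, $A=0$ and $Q=\{0\}$, a set of all three types. Take either $C=[1,2]$ and $x_0=0$, or $C=[0,2]$ and $x_0=1$. In both cases $\Gamma$ is coercive and $x_0,1,2,1,2,\dots$ is a DCA sequence.
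\end{example}

\section*{Concluding remarks}

The analysis of the DCA for \eqref{eq:problem} comes down to the chain \eqref{eq:chain}. Its limit gives stationarity, and its equality case reduces asymptotic regularity to a question about the one-variable function \eqref{eq:ray}. Both coercivity and asymptotic regularity can fail only along the coordinate axes, where the penalty vanishes. Like \cite{MG}, we make no claim that the whole sequence converges.

\end{document}
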